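# A SHORT PROOF OF THE SLOPE CHARACTERIZATION OF ERROR BOUNDS ON COMPLETE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azé and Corvellec proved that, for a lower semicontinuous function on a complete metric space, the infimum of the strong slope between two levels is the best error bound constant valid for all the intermediate sublevel sets. We prove this theorem from the definitions. Its nontrivial half rests on a single inequality, which defines an approximate proximal sequence. Summing the inequality shows that the sequence converges, and passing to the limit in it bounds the slope. No variational principle is invoked, and neither an ordering of the space nor a truncation of the function is used. Two local error bounds of the same authors follow as well.

**Mathematics Subject Classification.** 49J52, 90C26, 58E30.

*Keywords and phrases.* Error bounds, strong slope, proximal iteration, complete metric space.

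## 1. INTRODUCTION

Consider a lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a complete metric space $(X,d)$, and two levels $-\infty<\alpha<\beta\le+\infty$. A *global error bound* between these levels is an estimate

$$\sigma\, d(x,[f\le\alpha])\le f(x)-\alpha\qquad\text{for all }x\text{ with }\alpha<f(x)<\beta,\tag{1}$$

where $\sigma>0$ and $[f\le\alpha]$ is the set of points at which $f$ is at most $\alpha$. Such estimates go back to Hoffman [12]. Continuing [2, 4], Azé and Corvellec showed in [3] (Th. 2.1) that (1) holds with $\alpha$ replaced by every $\gamma\in[\alpha,\beta[$ exactly when the strong slope of $f$ is at least $\sigma$ at all points where $\alpha<f<\beta$.

Necessity is elementary. The shortest proofs of sufficiency known to us apply Ekeland's variational principle [9] to the truncation $(f-\gamma)^+$, as in Ioffe's basic lemma [13]; see [7] (Lem. 2.5) and [5] (Prop. 3.1). The construction of a point of small slope, which is the substance of the theorem, is then left to the proof of the principle.

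In this note the point is constructed directly. We repeatedly minimize, up to summable errors, the sum of $f$ and $\sigma$ times the distance to the current point, over the open set where $f>\gamma$. The iteration is of a familiar type (see Rem. 2.2). Our observation is that its defining inequality already contains all that the theorem requires.

Section 2 gives the proof, followed by a comparison with earlier arguments. In Section 3 we obtain the local results [3] (Ths. 5.1 and 5.2) from the same construction.

From now on, $X$ is a metric space, assumed complete only where stated, and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. The levels $\alpha$ and $\gamma$ are real, while $\beta$ may be $+\infty$. We write $\operatorname{dom}f$ for the set where $f$ is finite, and

$$[\gamma<f<\beta]:=\{x\in X:\gamma<f(x)<\beta\},$$

with similar notation for sublevel sets. For $U\subset X$, we denote by $B_r(U)$ and $\bar B_r(U)$ the sets where $d(\cdot,U)<r$ and $d(\cdot,U)\le r$, and we abbreviate $B_r(\{x\})$ to $B_r(x)$. We agree that $\inf\emptyset=+\infty$, so that $d(x,\emptyset)=+\infty$, and that $t/(+\infty)=0$ for real $t$.

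## 2. GLOBAL ERROR BOUNDS AND THE STRONG SLOPE

The two quantities to be compared are the following. The first is due to De Giorgi, Marino, and Tosques [6].

**Definition 2.1.** The *strong slope* $|\nabla f|(x)$ at $x\in\operatorname{dom}f$ is $0$ when $x$ is a local minimum point of $f$. At the other points of $\operatorname{dom}f$ it is

$$|\nabla f|(x):=\limsup_{y\to x}\frac{f(x)-f(y)}{d(x,y)}.$$

**Definition 2.2.** For $\gamma<\beta$, set

$$\sigma_{\gamma,\beta}(f):=\inf_{x\in[\gamma<f<\beta]}\frac{f(x)-\gamma}{d(x,[f\le\gamma])}.$$

The denominators are positive, since $[f\le\gamma]$ is closed. Thus $\sigma_{\gamma,\beta}(f)$ is the best error bound constant between $\gamma$ and $\beta$. As in [3], it equals $+\infty$ when $[\gamma<f<\beta]$ is empty, and $0$ when this set is nonempty but $[f\le\gamma]$ is empty.

We begin with the elementary half of the theorem. The argument is that of [3] (Prop. 2.1), included to keep the proof self-contained.

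**Proposition 2.1.** *If $x\in[\alpha<f<\beta]$, then $|\nabla f|(x)\ge\inf_{\alpha\le\gamma<\beta}\sigma_{\gamma,\beta}(f)$.*

*Proof.* Let $\sigma$ be a positive number smaller than the right-hand side; if there is none, there is nothing to prove. For each $\gamma\in[\alpha,f(x)[$, Definition 2.2 provides $y_\gamma\in[f\le\gamma]$ with

$$\sigma\,d(x,y_\gamma)<f(x)-\gamma\le f(x)-f(y_\gamma).$$

As $\gamma\nearrow f(x)$, the first inequality gives $y_\gamma\to x$. Hence $x$ is not a local minimum point, and $|\nabla f|(x)\ge\sigma$. $\square$

The other half is contained in the next statement.

**Proposition 2.2.** *Let $X$ be complete, $x_0\in[\gamma<f<\beta]$, and $\sigma>0$. Suppose that $r\in\,]0,+\infty]$ satisfies*

$$r\le d(x_0,[f\le\gamma])\qquad\text{and}\qquad f(x_0)<\gamma+\sigma r.$$

*Then $|\nabla f|(x)\le\sigma$ for some $x\in B_r(x_0)\cap[\gamma<f<\beta]$.*

*Proof.* The set $\Omega:=X\setminus[f\le\gamma]$ is open and contains $B_r(x_0)$. Fix numbers $\varepsilon_n>0$ so small that

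$$c:=f(x_0)+\sum_{n\ge0}\varepsilon_n<\min\{\beta,\gamma+\sigma r\}.$$

Given $x_n\in\Omega\cap\operatorname{dom}f$, the infimum of $f+\sigma d(x_n,\cdot)$ on $\Omega$ lies between $\gamma$ and $f(x_n)$. We can therefore choose $x_{n+1}\in\Omega\cap\operatorname{dom}f$ such that

$$f(x_{n+1})+\sigma d(x_n,x_{n+1})\le f(y)+\sigma d(x_n,y)+\varepsilon_n\qquad\text{for all }y\in\Omega.\tag{2}$$

Taking $y=x_n$ in (2) and summing, we get

$$f(x_n)+\sigma\sum_{k<n}d(x_k,x_{k+1})\le c\qquad\text{for all }n.\tag{3}$$

Since $f(x_n)>\gamma$, it follows that $\sum_k d(x_k,x_{k+1})\le(c-\gamma)/\sigma<r$. So $(x_n)$ converges to a point $x\in B_r(x_0)\subset\Omega$, and $f(x)\le c<\beta$ by (3) and lower semicontinuity.

Letting $n\to\infty$ in (2), and using lower semicontinuity again, we get

$$f(x)\le f(y)+\sigma d(x,y)\qquad\text{for all }y\in\Omega.$$

As $\Omega$ is a neighborhood of $x$, this gives $|\nabla f|(x)\le\sigma$. $\square$

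The characterization now follows.

**Theorem 2.1** (Azé and Corvellec [3]). *For every lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a complete metric space, and all $-\infty<\alpha<\beta\le+\infty$,*

$$\inf_{[\alpha<f<\beta]}|\nabla f|=\inf_{\alpha\le\gamma<\beta}\sigma_{\gamma,\beta}(f)=\inf_{\alpha\le\gamma<\beta}\ \inf_{x\in[\gamma<f<\beta]}\frac{f(x)-\gamma}{d(x,[f\le\gamma])}.$$

*Proof.* The second equality is Definition 2.2, and Proposition 2.1 gives "$\ge$" in the first. Conversely, let $\gamma\in[\alpha,\beta[$, $x_0\in[\gamma<f<\beta]$, and $r:=d(x_0,[f\le\gamma])\in\,]0,+\infty]$. For every real $\sigma>(f(x_0)-\gamma)/r$, Proposition 2.2 yields a point of $[\alpha<f<\beta]$ with slope at most $\sigma$. Hence $\inf_{[\alpha<f<\beta]}|\nabla f|\le(f(x_0)-\gamma)/r$. $\square$

**Remark 2.1.** (a) The proof in [3] passes from Ekeland's principle to a corollary on balls. It uses this corollary once to show that $[f\le\alpha]$ is nonempty, and again for $(f-\gamma)^+$, whose slope is then identified with that of $f$. The proof in [7] (Lem. 2.5) needs only one application of the principle, but keeps the truncation. Above, an empty sublevel set is just the case $r=+\infty$. Working in $\Omega$ replaces the truncation, since it makes $f$ bounded from below and does not change the slope.

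(b) If Ekeland's principle is taken for granted, the deduction in [7] is about as short as our proof. The simplification concerns the complete argument, starting from the definitions. The usual proof of the principle (see [9], or [10], Sect. 3.2, for a compact account) orders $X$ by the relation $f(y)+\sigma d(x,y)\le f(x)$. It checks that the relation is transitive and has closed lower sections, nearly minimizes $f$ on successive nested sections, and shows that these shrink to a point. Inequality (2) makes all these steps unnecessary. Each $y\in\Omega$ competes at every stage, so that we can simply fix $y$ and pass to the limit.

(c) The closest order-free argument that we know is based on the "long orbit or empty value" principle; see Ivanov, Kamburova, and Zlateva [14] (Lem. 2.4, Ths. 3.2 and 3.9), where a non-strict form of Ekeland's principle is obtained. There, one takes a nearly longest step among those decreasing $f$ at the required rate, and distinguishes finite from infinite orbits. One then shows that a step available at the limit would have been available along the orbit, which is a contradiction. Proposition 2.2 needs no set of admissible steps, no distinction of cases, and no argument by contradiction.

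**Remark 2.2.** (a) The scheme (2) is an inexact version of the proximal point method of Martinet [15] and Rockafellar [16], with the distance in place of its square. Proximal iterations with distance-like costs of moving were studied by Attouch and Soubeyran [1]. In finite dimension, one exact minimization of a function penalized by the distance underlies Hiriart-Urruty's short proof of the variational principle [11]. A proof of the error bound in Euclidean spaces that avoids the principle appears in [8] (Th. 5.1 of the arXiv version).

(b) When $f$ is bounded from below, our construction can be run with $\Omega=X$. Given $c>f(x_0)$, it produces $x$ with $f(x)+\sigma d(x_0,x)\le c$ and $f(x)\le f+\sigma d(x,\cdot)$ on $X$. So the construction also proves a weak form of Ekeland's principle. It gives neither the strict minimum nor the value $c=f(x_0)$ of the full statement, and Theorem 2.1 needs neither. We have not found this proof in the literature, although so short an argument may have been noticed before.

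## 3. LOCAL VERSIONS

Because Proposition 2.2 locates the point of small slope, it also gives Theorems 5.1 and 5.2 of [3].

**Corollary 3.1.** *Suppose that $X$ is complete, $\alpha<\beta$, $U\subset[f\le\alpha]$, and $\rho>0$. For all $\gamma\in[\alpha,\beta[$ and $x_0\in\bar B_\rho(U)\cap[\gamma<f<\beta]$,*

$$\frac{f(x_0)-\gamma}{d(x_0,[f\le\gamma])}\ge\inf_{B_{2\rho}(U)\cap[\alpha<f<\beta]}|\nabla f|.$$

*Proof.* Here $r:=d(x_0,[f\le\gamma])\le d(x_0,U)\le\rho$, so that $B_r(x_0)\subset B_{2\rho}(U)$. Apply Proposition 2.2 with any real $\sigma>(f(x_0)-\gamma)/r$. $\square$

**Corollary 3.2.** *Suppose that $X$ is complete, $U\subset X$, and $\sigma,\rho>0$. Set $\beta:=\alpha+\sigma\rho$, and assume that $|\nabla f|\ge\sigma$ on $B_\rho(U)\cap[\alpha<f<\beta]$. Then*

$$\sigma\,d(x_0,[f\le\alpha])\le f(x_0)-\alpha\qquad\text{for all }x_0\in U\cap[\alpha<f<\beta].$$

*In particular, $[f\le\alpha]\ne\emptyset$ as soon as $U$ meets $[f<\beta]$.*

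*Proof.* Suppose that the estimate fails at $x_0$, and let $r:=\min\{\rho,d(x_0,[f\le\alpha])\}$. Then $f(x_0)<\alpha+\sigma' r$ for some $\sigma'\in\,]0,\sigma[$. Proposition 2.2 gives a point of $B_\rho(U)\cap[\alpha<f<\beta]$ with slope at most $\sigma'$, contrary to the assumption. Finally, a point of $U\cap[f<\beta]$ either belongs to $[f\le\alpha]$ or, by the estimate, lies at a finite distance from it. $\square$
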